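\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{A Short Convergence Proof for Low-Rank plus Sparse\\
Decomposition with a Neural Network Parametrization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Baes, Herrera,
Neufeld, and Ruyssen for decomposing a covariance matrix as $MM^T$ plus a
sparse matrix, where $M$ is the output of a deep neural network. The main
task is to bound the Lipschitz constant of the gradient of the loss. We do so
with one scalar recursion, which controls the first and second derivatives of
every layer at once. The constants printed in the original theorem need a
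correction: we show that the one for arbitrary depth fails for wide networks.
Our bound holds without restriction, yields the printed constants in explicit
ranges, and is optimal in the worst case up to a constant factor.
\end{abstract}

\section{Introduction}

We give a short proof of the main theorem of Baes, Herrera, Neufeld, and
Ruyssen \cite[Theorem~II.1]{BHNR}. Their method writes a covariance matrix as
$\Sigma=MM^T+S$, where $M\in\R^{n\times k}$ accounts for a few dominant
factors and $S$ is sparse. They take $M$ to be the output of a neural network
and run gradient descent on a smoothed $\ell^1$-norm of $S$. The theorem
bounds the Lipschitz constant of the gradient on a ball of parameters by a
polynomial in the dimensions, and deduces a rate of convergence to
stationarity.

The proof in \cite{BHNR} computes every partial derivative for one hidden
layer and compares its values at two points. This takes six lemmas, and deep
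networks require a further argument. In \cite{HKT}, Herrera, Krach, and
Teichmann give a simplified proof for general losses. They use coupled
recursions for the Lipschitz constants of each layer and of its Jacobian. The
latter loses a factor of the width at every layer, so it does not give the
depth-independent power of the width asserted in \cite{BHNR}. In \cite{RH},
Roulet and Harchaoui propagate bounds, Lipschitz constants, and smoothness
constants through a general chain of computations. Polynomial two-point
estimates for the gradient are obtained by Wang \cite{Wang} and, from the
backpropagation formula, by Mu and Klabjan \cite{MK}. The closest technique to
ours is that of Davis and Drusvyatskiy \cite[Section~4.2]{DD}, who restrict a
layered model to a line in parameter space and prove one propagation lemma for
first derivatives and another for second derivatives.

We also use this standard restriction to a line. Our simplification is that no
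recursion for second derivatives has to be solved: the pair of inequalities
\[
\|\dot y\|\le p,\qquad \|\ddot y\|\le p^2
\]
passes through a layer with only a change in the number $p$. One short
induction then treats all depths. It needs no formula for the gradient, no
Jacobian, and no separate analysis of one hidden layer, and it gives the
optimal order in every dimension.

The constants of \cite{BHNR} cannot be proved exactly as printed, because they
are false for some parameter values. Two of the failures are minor and concern
a small ball or a small matrix $\Sigma$. The third is a missing factor of the
width in the bound for arbitrary depth. We prove the theorem with a corrected
constant and show that this constant cannot be improved.

Section~\ref{sec:main} states the theorem and compares it with the printed
version. Section~\ref{sec:examples} contains the matching lower bound and the
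counterexamples. Section~\ref{sec:proof} contains the complete proof of the
theorem and does not depend on Section~\ref{sec:examples}.

\section{The parametrized problem and its convergence rate}\label{sec:main}

We work in the setting of \cite{BHNR}. Let $\Sigma$ be a real symmetric
$n$-by-$n$ matrix, let $1\le k\le n$, and let $h(\Sigma)$ be the vector of its
entries on and above the diagonal. For a vector, a matrix, or a list of
matrices, $\|\cdot\|$ is the Euclidean norm of all the entries. Recall that
$\|AB\|\le\|A\|\,\|B\|$.

The network has $m\ge1$ hidden layers of widths $\ell_1,\dots,\ell_m$, with
$\ell_0:=n(n+1)/2$ inputs and $\ell_{m+1}:=nk$ outputs. We append each bias to
its weight matrix as a last column. The parameter is then
$\Theta=(W_0,\dots,W_m)$ with $W_u\in\R^{\ell_{u+1}\times(\ell_u+1)}$, and the
network computes
\begin{equation}\label{eq:net}
x_0:=\begin{pmatrix}h(\Sigma)\\1\end{pmatrix},\qquad
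z_u:=W_ux_u\quad(0\le u\le m),\qquad
x_u:=\begin{pmatrix}\sigma(z_{u-1})\\1\end{pmatrix}\quad(1\le u\le m),
\end{equation}
where $\sigma$ acts entrywise. The matrix $M\in\R^{n\times k}$ is filled row
by row with the entries of $z_m$, and the loss is
\begin{equation}\label{eq:phi}
\varphi(\Theta):=\sum_{i,j=1}^n\mu(\omega_{i,j}),\qquad \omega:=MM^T-\Sigma .
\end{equation}
The functions $\sigma:\R\to[-1,1]$ and $\mu:\R\to[0,\infty)$ are
differentiable, with $|\sigma'|\le\sigma'_{\max}$ and $|\mu'|\le1$. Their
derivatives are Lipschitz continuous with constants $\sigma''_{\max}$ and
$\mu''_{\max}$. This covers the piecewise quadratic smoothing of the absolute
value used in \cite{BHNR}. The gradient method is
\begin{equation}\label{eq:gd}
\Theta_{j+1}=\Theta_j-\eta_j\nabla\varphi(\Theta_j),\qquad \eta_j>0 .
\end{equation}

Fix $D>0$ and put
\[
\cD:=\{\Theta:\|\Theta\|\le D\},\qquad
\ell:=\max_{1\le u\le m}\ell_u,\qquad
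H:=\|h(\Sigma)\|,\qquad R:=\max\{\ell,H^2\}.
\]
By a \emph{constant factor} we mean a positive number that depends only on $m$
and, polynomially with degree $O(m)$, on
$\sigma'_{\max},\sigma''_{\max},\mu''_{\max}$. The symbols $\lesssim$ and
$\gtrsim$ denote inequalities up to such a factor. The two Lipschitz constants
for $\nabla\varphi$ on $\cD$ printed in \cite{BHNR}, the second one for $m=1$,
are given by
\begin{align}
L_m^2&=\cC_m\max\big\{kn^3D^4\ell,\ n^2D^{4m+4}R^2\big\},\label{eq:Lm}\\
\hat L_1^2&=\cC_1n^2\ell\max\big\{D^4H^4,\ \ell D^8H^4,\ \ell^2D^6H^2,\
nD^2H^2,\ nk\ell,\ \ell^3D^4\big\},\label{eq:L1}
\end{align}
with constant factors $\cC_m$. To define our bound, let
\[
\lambda:=\sqrt{1+\ell},\qquad L_Z:=\sqrt{1+H^2},\qquad
c:=1+\sigma'_{\max}+\sigma''_{\max},\qquad D_+:=\max\{1,D\},
\]
and
\begin{equation}\label{eq:q}
q_1:=cL_Z,\qquad q_{u+1}:=c\,(\lambda+D_+q_u),\qquad Q:=Dq_m .
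\end{equation}

\begin{thm}\label{thm:main}
For every symmetric $\Sigma$, every $m\ge1$, and every $D>0$, the following
statements hold.
\begin{enumerate}
\item[(i)] The gradient $\nabla\varphi$ is Lipschitz continuous on $\cD$ with
constant
\begin{equation}\label{eq:Lambda}
\Lambda:=4\big(n+\mu''_{\max}\lambda^2D^2\big)(\lambda+Q)^2+2n\lambda Q^2 .
\end{equation}
\item[(ii)] With suitable constant factors $\cC_m$,
\[
\Lambda\le\max\Big\{\frac{\ell}{n},\frac{\sqrt\ell}{D^2}\Big\}\,L_m
\quad\text{if }D\ge1,
\qquad\qquad
\Lambda\le\hat L_1\quad\text{if }m=1\text{ and }H\ge1 .
\]
For $H<1$, the second bound holds with $H$ replaced by $1$ in \eqref{eq:L1}.
\item[(iii)] Let $L$ be $\Lambda$ or any other positive number, such as $L_m$.
Assume that the iterates \eqref{eq:gd} stay in $\cD$ and that, for some $K>0$
and all $j\ge0$,
\begin{equation}\label{eq:descent}
\varphi(\Theta_j)-\varphi(\Theta_{j+1})\ge\tfrac KL\|\nabla\varphi(\Theta_j)\|^2 .
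\end{equation}
Then, with $\varphi^*:=\min_{\cD}\varphi$, we have for every $N\ge0$
\begin{equation}\label{eq:rate}
\min_{0\le j\le N}\|\nabla\varphi(\Theta_j)\|
\le\Big[\frac{L\,(\varphi(\Theta_0)-\varphi^*)}{K\,(N+1)}\Big]^{1/2}.
\end{equation}
In particular, this minimum is at most $\varepsilon>0$ as soon as
$N+1\ge L(\varphi(\Theta_0)-\varphi^*)/(K\varepsilon^2)$.
\end{enumerate}
\end{thm}

\begin{rem}[Comparison with the printed constants]
Part (ii) gives \eqref{eq:L1} as printed whenever $H\ge1$, hence for every
correlation matrix. The lemmas of \cite{BHNR} are themselves stated with $L_Z$
in place of $H$, and we obtain that form for all $H$. Part (ii) gives
\eqref{eq:Lm} as printed whenever $\ell\le\min\{n,D^4\}$. For all widths and
all $D\ge1$, it gives $L_m$ up to a factor of at most $\ell$.
Section~\ref{sec:examples} shows that a factor of this order is necessary.
\end{rem}

\begin{rem}[Origin of the missing factor]
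The multi-layer argument in \cite{BHNR} estimates the loss only for outputs
with $\|M\|\le D$. On $\cD$, however, $\|M\|$ can be of order $D\sqrt\ell$.
\end{rem}

\begin{rem}[A step size]
Suppose that the iterates stay in $\cD$. Integrating (i) along a step gives
$\varphi(\Theta_j)-\varphi(\Theta_{j+1})\ge
(\eta_j-\Lambda\eta_j^2/2)\|\nabla\varphi(\Theta_j)\|^2$. Thus
$\eta_j=1/\Lambda$ satisfies \eqref{eq:descent} with $L=\Lambda$ and $K=1/2$.
\end{rem}

\section{Worst-case examples}\label{sec:examples}

This section serves only to justify the form of the constant in
Theorem~\ref{thm:main}. Lower bounds for the network map alone, on a box of
parameters, appear in \cite{HKT}. We give all hidden layers the width $\ell$
and take, for $\tau\in\{0,1\}$,
\begin{equation}\label{eq:example}
\Sigma=\operatorname{diag}(0,\dots,0,H),\qquad
\sigma(x)=\frac1{1+e^{\tau-x}},\qquad
\mu(x)=\ln\big(2\cosh(x+\tau)\big).
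\end{equation}
For $\tau=0$, both functions are among those proposed in \cite{BHNR}. For
$\tau=1$ they are translates, with the same derivative bounds. Constant
factors now depend on $m$ only. Let $L_*$ be the smallest Lipschitz constant
of $\nabla\varphi$ on $\cD$.

\subsection{A matching lower bound}

\begin{prop}\label{prop:lower}
In \eqref{eq:example}, let $n\ge3$, $\ell\ge2$, $D\ge1$, and $H\ge0$. Then
\[
L_*\gtrsim\lambda^2D^2(\lambda+Q)^2+\tau n\big((\lambda+Q)^2+\lambda Q^2\big).
\]
In particular, $L_*\gtrsim\Lambda$ for $\tau=1$.
\end{prop}

\begin{proof}
We pass a signal through the first neuron of each layer and hold the other
neurons constant. Put $s:=\sigma(0)$, $\beta:=s\sqrt{\ell-1}\gtrsim\lambda$,
$a:=D/\sqrt{2m+4}$, and $\nu:=n-2$. Consider the orthogonal row vectors
\[
v:=(1,0,\dots,0,-s),\qquad w:=(0,1,\dots,1,0)/\sqrt{\ell-1}
\]
of length $\ell+1$, and define a line $\Theta(t)$ as follows. The first row of
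$W_0$ is $t\,x_0^T/L_Z$. The first row of each of $W_1,\dots,W_m$ is $av+tw$.
The $\nu$ rows of $W_m$ that produce $M_{2,1},\dots,M_{n-1,1}$ equal
$(av+(a+t)w)/\sqrt\nu$. All other rows vanish. With dots denoting derivatives
at $t=0$, we have $\|\Theta(0)\|^2\le(2m+3)a^2<D^2$ and
$\|\dot\Theta\|^2=m+2$. Hence $L_*\ge\ddot\varphi/(m+2)$.

The first entry $f_u$ of $z_u$ satisfies $f_0=L_Zt$ and
$f_u=a(\sigma(f_{u-1})-s)+\beta t$. Therefore $f_u(0)=0$ and
\[
\dot f_u=a\sigma'(0)\dot f_{u-1}+\beta,\qquad
\ddot f_u=a\sigma''(0)\dot f_{u-1}^2+a\sigma'(0)\ddot f_{u-1}.
\]
Here $\sigma'(0)>0$ and $\sigma''(0)\gtrsim\tau$. Comparison with
\eqref{eq:q} gives $\dot f_u\gtrsim q_{u+1}$ and $\ddot f_u\ge0$ by induction.
For $f:=f_m$ we obtain
\begin{equation}\label{eq:f}
\dot f\gtrsim\lambda+Q,\qquad a\ddot f\gtrsim\tau Q^2 .
\end{equation}
The nonconstant entries of $\omega$ are, for $1<i,j<n$,
\[
\omega_{1,1}=f^2,\qquad
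\omega_{1,i}=\omega_{i,1}=f(f+a\beta)/\sqrt\nu,\qquad
\omega_{i,j}=(f+a\beta)^2/\nu .
\]
At $t=0$, these entries and their second derivatives are nonnegative. On
$[0,\infty)$ we have $\mu''>0$ and $\mu'\ge\tanh\tau$. So all the terms
$\mu''(\omega_{i,j})\dot\omega_{i,j}^2$ and
$\mu'(\omega_{i,j})\ddot\omega_{i,j}$, whose sum over $1\le i,j\le n$ is
$\ddot\varphi$, are nonnegative. Keeping the first kind for the second group
of entries and the second kind for the third group, we get
\[
\ddot\varphi\ge2\mu''(0)(a\beta\dot f)^2
+2\nu\tanh(\tau)\big(\dot f^2+a\beta\ddot f\big).
\]
The claim follows from \eqref{eq:f}.
\end{proof}

\subsection{Application to the printed constants}

Take $\tau=0$, $n=3$, and $k=1$. The constant sequence $\Theta_j=0$ solves
\eqref{eq:gd}, so the hypothesis of \cite{BHNR} that the iterates stay in
$\cD$ can be met for every $D$. For $D\ge1$ we have $Q\ge D^mL_Z$, and
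Proposition~\ref{prop:lower} gives $L_*\gtrsim\ell D^{2m+2}L_Z^2$.
\begin{enumerate}
\item \emph{Wide networks.} For $H^2=\ell$ we get
$L_*\gtrsim\ell^2D^{2m+2}$, whereas $L_m\lesssim\ell D^{2m+2}$. Thus, at every
depth, \eqref{eq:Lm} fails for large $\ell$ and all $D\ge1$.
\item \emph{Small matrices.} For $m=1$, $\ell=2$, and $H=0$ we get
$L_*\gtrsim D^4$, whereas $\hat L_1\lesssim D^2$. Thus \eqref{eq:L1} needs a
lower bound on $H$.
\item \emph{Small balls.} Let $H=1$, and let the only nonzero parameter be the
bias $t$ of the output $M_{3,1}$. Then $\varphi=\mu(t^2-1)+\mathrm{const}$,
whose second derivative at $0$ is $-2\tanh1$. Hence $L_*\ge2\tanh1$ for every
$D>0$, whereas $L_m\to0$ as $D\to0$. Thus \eqref{eq:Lm} needs a lower bound
on $D$.
\end{enumerate}

\section{Proof of the convergence theorem}\label{sec:proof}

For part (i) we may assume that $\sigma$ and $\mu$ are smooth. Indeed,
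mollification preserves all our assumptions, and the mollified functions
converge uniformly together with their first derivatives. The gradients of the
losses then converge pointwise, so a Lipschitz bound passes to the limit.

Fix $\Theta\in\cD$ and a direction $V$ with $\|V\|=1$. Dots denote derivatives
at $t=0$ along the line $\Theta+tV$. Since the Hessian is symmetric and $\cD$
is convex, part (i) follows once we show that $|\ddot\varphi|\le\Lambda$. We
shall use
\[
\|W_u\|\le D,\qquad\|\dot W_u\|\le1,\qquad\ddot W_u=0,\qquad
\|x_0\|=L_Z,\qquad\|x_u\|\le\lambda\quad(u\ge1).
\]

\begin{lem}\label{lem:scale}
For $1\le u\le m$, we have $\|\dot z_u\|\le\lambda+Dq_u$ and
$\|\ddot z_u\|\le2q_u+Dq_u^2$.
\end{lem}

\begin{proof}
Say that a curve $y$ has \emph{scale} $p$ if $\|\dot y\|\le p$ and
$\|\ddot y\|\le p^2$. The curve $z_0=W_0x_0$ is affine in $t$ and has scale
$L_Z=q_1/c$.

Suppose that $z:=z_{u-1}$ has scale $p:=q_u/c$. The first two derivatives of
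$\sigma(z)$ are $\sigma'(z)\dot z$ and
$\sigma''(z)\dot z^2+\sigma'(z)\ddot z$, with entrywise products. As
$\|\dot z^2\|\le\|\dot z\|^2$, their norms are at most $\sigma'_{\max}p$ and
$(\sigma''_{\max}+\sigma'_{\max})p^2$. Hence $x_u$ has scale $cp=q_u$, and the
product rule
\[
\dot z_u=\dot W_ux_u+W_u\dot x_u,\qquad
\ddot z_u=2\dot W_u\dot x_u+W_u\ddot x_u
\]
gives both claimed bounds. Since $2q_u+Dq_u^2\le(\lambda+D_+q_u)^2$, the curve
$z_u$ has scale $\lambda+D_+q_u=q_{u+1}/c$. This closes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) The matrix $M$ has the entries of $z_m=W_mx_m$. With
Lemma~\ref{lem:scale}, this gives
\[
\|M\|\le\lambda D,\qquad\|\dot M\|\le\lambda+Q,\qquad
\|M\|\,\|\ddot M\|\le2\lambda Q+\lambda Q^2\le(\lambda+Q)^2+\lambda Q^2 .
\]
Moreover, $\dot\omega=\dot MM^T+M\dot M^T$ and
$\ddot\omega=\ddot MM^T+2\dot M\dot M^T+M\ddot M^T$. By the chain rule and the
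Cauchy--Schwarz inequality,
\begin{align*}
|\ddot\varphi|
&=\Big|\sum_{i,j=1}^n\big(\mu''(\omega_{i,j})\dot\omega_{i,j}^2
+\mu'(\omega_{i,j})\ddot\omega_{i,j}\big)\Big|
\le\mu''_{\max}\|\dot\omega\|^2+n\|\ddot\omega\|\\
&\le4\mu''_{\max}\|M\|^2\|\dot M\|^2
+2n\big(\|\dot M\|^2+\|M\|\,\|\ddot M\|\big)\le\Lambda .
\end{align*}

(ii) Let $D\ge1$. Since $\lambda,L_Z\le\sqrt{2R}$, the recursion \eqref{eq:q}
gives $q_u\le(2c)^uD^{u-1}\sqrt{2R}$. Thus $\lambda+Q\lesssim D^m\sqrt R$, and
\[
\Lambda\lesssim\big(\ell D^2+n\sqrt\ell\big)D^{2m}R
=\Big(\frac\ell n+\frac{\sqrt\ell}{D^2}\Big)\,nD^{2m+2}R .
\]
The square of $nD^{2m+2}R$ is the second entry of the maximum in
\eqref{eq:Lm}, which proves the first bound. If $m=1$ and $H\ge1$, then
$Q=cDL_Z\lesssim DH$ for every $D>0$, and expanding \eqref{eq:Lambda} gives
\[
\Lambda\lesssim n\sqrt\ell\,D^2H^2+\ell D^4H^2+n\ell+\ell^2D^2 .
\]
The squares of these four terms are at most $n^2\ell$ times the first, second,
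fifth, and sixth entries of the maximum in \eqref{eq:L1}, respectively. The
case $H<1$ follows because $\Lambda$ increases with $H$.

(iii) This is the classical telescoping argument
\cite[Section~1.2.3]{Nesterov}. Summing \eqref{eq:descent} over $0\le j\le N$
and using $\Theta_{N+1}\in\cD$, we obtain
\[
(N+1)\,\frac KL\,\min_{0\le j\le N}\|\nabla\varphi(\Theta_j)\|^2
\le\varphi(\Theta_0)-\varphi(\Theta_{N+1})\le\varphi(\Theta_0)-\varphi^*,
\]
which is \eqref{eq:rate}.
\end{proof}

\end{document}
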